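# Sample Bounds for Optimal Noise Amplification in the On-Grid Continuous Sparse Fourier Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Song and Xie (ICML 2025) use $\widetilde O(k^2)$ samples for deterministic recovery of a continuous signal with $k$ frequencies on a grid of spacing $\eta$ in $[-F,F]$. Their noise assumption is a pointwise bound $|g(t)|\le\nu$, under which no algorithm can guarantee an error below $\nu$. We study the number of samples needed to approach this floor, for complex noise and known $\nu$. Let $N=\lfloor F/\eta\rfloor$ and let $k$ be large.

For $N\ge k^2$ and $1/k\le\epsilon\le1/2000$, we show that $\ell_2$ error $(1+\epsilon)\nu$ takes $k/\epsilon$ samples, up to powers of $\log N$. The lower bound holds for adaptive randomized algorithms, and the upper bound is deterministic and nonadaptive. For $N\ge k^3$, a deterministic nonadaptive algorithm needs $k^3/\mathrm{polylog}(k)$ samples to reach $\ell_2$ error exactly $\nu$. In contrast, $O(k\log k\log^2N)$ fixed samples determine every individual coefficient to within exactly $\nu$. The upper bounds concern samples only: the sample sets are not explicit, and we do not bound the running time.

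## 1. Introduction

A signal with few frequencies can be reconstructed from far fewer samples than its bandwidth suggests. Work on this problem follows two lines. Randomized algorithms take nearly $k$ samples and tolerate noise of bounded energy (Hassanieh et al., 2012; Price & Song, 2015). Deterministic algorithms use one sample set for all inputs (Iwen, 2010; Li & Nakos, 2020). In continuous time they need a pointwise bound on the noise, since its energy says nothing about its values at finitely many fixed times.

Li, Song & Xie (2025) formalize such a bound and study the error in each coefficient. They describe their recovery guarantee as optimal and their quadratic sample complexity as nearly optimal. We ask what the optimal guarantee in their model is, and what it costs. The answer depends polynomially on whether the error is measured per coefficient or in total energy.

### 1.1. Problem Formulation

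We rescale time so that $\eta=1$, and write $\mathbf e(t):=\exp(2\pi\mathbf i t)$. Throughout, $2\le k\le N$ and $T\ge1$.

**Definition 1.1** (Signal and observation). *A signal is a function $x^*(t)=\sum_{f=-N}^Nv_f\mathbf e(ft)$ with at most $k$ nonzero coefficients $v_f\in\mathbb C$. An algorithm is given $k,N,\nu$ and samples $x=x^*+g$ at real times in $[0,T]$. The noise $g$ is continuous, complex-valued, and satisfies $|g(t)|\le\nu$.*

**Definition 1.2** (Amplification factor). *An algorithm has $\ell_q$ factor $A$ if, on every input, its output $z\in\mathbb C^{2N+1}$ satisfies $\|z-v\|_q\le A\nu$. The output need not be sparse. A randomized algorithm must succeed with probability at least $2/3$ on each input.*

The $(C,\xi)$-noise of Li, Song & Xie satisfies Definition 1.1 with
$$\nu^2=\frac CT\int_0^T|g|^2+\xi .$$
Conversely, finitely many values of modulus at most $\nu$ extend to a continuous noise bounded by $\nu$ with any prescribed mean square in $(0,\nu^2)$. So for deterministic algorithms the two models are equivalent whenever $0<(\nu^2-\xi)/C<\nu^2$.

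**Observation 1.3** (Error floor). *No algorithm has $\ell_\infty$ or $\ell_2$ factor below $1$.*

*Proof.* The constant signals $x^*=\pm\nu$, with $g=-x^*$, give the same observation. ∎

This $g$ is a real $(1,0)$-noise, for which Theorem 3.12 of Li, Song & Xie asserts error $O(\nu\log k/k)$. The factor $\log k/k$ in that theorem therefore cannot hold, and we use $\nu$ as the benchmark.

### 1.2. Our Results

Let $K:=k/\log^5k$. In the lower bounds, $k$ exceeds an absolute constant. Our main result is the following pair of theorems.

**Theorem 1.4** (Lower bound). *Let $N\ge k^2$ and $0\le\epsilon\le1/2000$. Every algorithm with $\ell_2$ factor $1+\epsilon$ takes $\Omega(K\min\{K,1/\epsilon\})$ samples. This holds even if it is adaptive, randomized, and told the frequencies.*

**Theorem 1.5** (Upper bound). *For $0<\epsilon\le1$, there is a deterministic nonadaptive algorithm with $\ell_2$ factor $1+\epsilon$ that takes $O(\epsilon^{-1}k\log(k/\epsilon)\log^2N)$ samples.*

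Thus, for $N\ge k^2$, the best factor with $m$ samples is $1+\widetilde\Theta(k/m)$ over the whole range from nearly linear to nearly quadratic $m$. At factor exactly $1$, the two error norms separate.

**Theorem 1.6** (Cubic lower bound). *Let $N\ge k^3$. Every deterministic nonadaptive algorithm with $\ell_2$ factor $1$ takes $\Omega(K^3)$ samples.*

**Theorem 1.7** (Optimal coefficient error). *There is a deterministic nonadaptive algorithm with $\ell_\infty$ factor $1$ that takes $O(k\log k\log^2N)$ samples.*

By Theorem 1.7, nearly $k$ samples give the same worst-case coefficient error as the entire continuous observation. This does not conflict with the quadratic lower bound of Ganguly (2008), which concerns vectors that are not exactly sparse.

The proofs also determine, up to logarithms, the cost of a sampling inequality.

**Corollary 1.8.** *Let $N\ge k^2$ and $0\le\epsilon\le1/2000$. The smallest set $S$ such that*
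$$\|x^*\|_2\le(1+\epsilon)\max_{t\in S}|x^*(t)|\quad\text{for every signal }x^* \tag{1}$$
*has size $\widetilde\Theta(k\min\{k,1/\epsilon\})$.*

In the upper bounds, the sample set is shown to exist by a probabilistic argument and is then fixed for all inputs. The decoders are not claimed to be efficient.

## 2. Preliminaries

Section 2.1 fixes notation, and Section 2.2 lists the known results that we use.

### 2.1. Notations

Let $\mathbb T=\mathbb R/\mathbb Z$. Function norms are taken over one period, and $\operatorname{meas}$ is Lebesgue measure. A tilde on $O$ or $\Theta$ hides powers of $\log N$. The symbol $C_0$ denotes a sufficiently large absolute constant, which may differ between statements.

We write $\mathcal P_s$ for the trigonometric polynomials with at most $s$ frequencies, all in $[-2N,2N]$. The coefficient vector of $P$ is $\widehat P$. The map $\Pi_r$ is the nearest-point projection of $\mathbb C$ onto $\{|z|\le r\}$, and it is $1$-Lipschitz. Points of $\mathbb C$ *fit* if they lie in a common closed disc of radius $1$. For a complex random variable, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

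### 2.2. Standard Tools

**Fact 2.1** (Gevrey functions; Rodino, 1993, Chapter 1). *Consider smooth functions with $|\partial^\alpha\phi|\le B^{|\alpha|+1}(|\alpha|!)^{5/4}$ for some $B$ and all $\alpha$. This class is closed under products and under composition with entire functions. It contains $[0,1]$-valued cutoffs that equal $1$ on a given closed cube and are supported in any given neighborhood of it. For members supported in a unit cube, or of period one, the Fourier transform is $O(\exp(-c|\zeta|^{4/5}))$. The constants depend only on $B$ and the dimension.*

**Fact 2.2** (Gauss). *Let $p\equiv1\pmod4$ be prime and let $\chi$ be its Legendre symbol. Then $\chi(-1)=1$, and $\sum_{s\in\mathbb F_p}\mathbf e(as^2/p)=\chi(a)\sqrt p$ for $a\not\equiv0$.*

**Fact 2.3** (Helly). *If every three members of a family of closed discs in the plane intersect, then the whole family intersects.*

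**Fact 2.4** (Warren, 1968; Pollack & Roy, 1993). *A list of $n\ge d$ real polynomials of bounded degree in $d$ variables has at most $(O(n/d))^d$ sign patterns in $\{-,0,+\}^n$.*

**Fact 2.5** (Blumer et al., 1989). *Consider a family of events of VC dimension at most $d$. With probability at least $0.9$, a sample of $C_0d\epsilon^{-1}\log(2/\epsilon)$ independent points meets every member of probability greater than $\epsilon$.*

## 3. Technical Overview

Section 3.1 explains what earlier methods give. Section 3.2 describes the new steps.

### 3.1. Summary of previous works

**Constant factors.** Restricted isometries give uniform recovery with a constant factor from $\widetilde O(k)$ samples (Candès & Tao, 2006; Rudelson & Vershynin, 2008; Rauhut, 2008). Jahn et al. (2023) and Dai & Temlyakov (2023) obtain such bounds in terms of uniform-norm error. Limonova et al. (2024) study one-sided inequalities of the form (1).

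**Factors close to one.** The restricted isometry bounds give (1) with $\widetilde O(k/\epsilon^2)$ samples. The least-squares bound for a known subspace likewise has an excess of order $\sqrt{k/m}$ (Krieg & Ullrich, 2026, Theorem 3.12).

A $1/\epsilon$ dependence is known for randomized algorithms whose error is compared with the noise *energy* (Price & Woodruff, 2011; Chen & Price, 2019). Those upper bounds need the noise to be fixed before the samples are drawn. Those lower bounds do not keep the maximum of the noise close to its root mean square. Neither direction transfers to our model.

**Flat functions on finite groups.** Gur & Tamuz (2013) show that a non-Boolean $k$-sparse function on $\mathbb F_2^n$ is non-Boolean on an $\Omega(k^{-2})$ fraction of points. Haviv & Regev (2015) give a matching example, a sum of two subspace indicators. The Fourier transform of a perfect difference set (Singer, 1938) has constant modulus apart from one spike. These examples motivate ours. They give no control between grid points, where a continuous-time algorithm may sample.

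### 3.2. Our techniques

**Hiding a spike.** We construct a signal whose modulus is almost exactly $1$, except for a spike of height about $\sqrt k$ on a set of measure about $\epsilon/k$. Noise erases everything except the spike, while the norm of the signal exceeds $1+\epsilon$.

We start from an array of Gauss sums and interpolate its phase, as in continuous-phase modulation. Such a nonlinear operation usually destroys sparsity. Here each harmonic of the phase is again a Gauss sum, so the loss is polylogarithmic.

**Many signals at once.** Inequality (1) only controls pairs of signals. For Theorem 1.6, we use planes in $\mathbb F_p^3$ to build a large family of signals that one observation cannot separate and that no unit ball contains. Together with Corollary 1.8, this shows that exact recovery from fixed samples is polynomially harder than the pairwise inequality.

**A variance form of Helly's theorem.** The upper bound must therefore handle arbitrarily many consistent signals. We prove that a bounded planar random variable has variance at most $1+O(\beta)$, where $\beta$ is the probability that four independent copies do not fit. This resembles the fractional Helly theorem (Katchalski & Liu, 1979), but the loss is linear in $\beta$. It reduces the problem to *hitting* sets defined by four signals, which costs $1/\epsilon$. Estimating their measures would cost $1/\epsilon^2$.

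**Positive quadrature.** For Theorem 1.7, we show that one set of $\widetilde O(k)$ points carries an exact quadrature with nonnegative weights for every set of $3k$ frequencies. Such weights do not amplify bounded noise.

## 4. Conclusion

For on-grid signals with bounded complex noise, the optimal coefficient error needs only nearly linear sample size. A larger budget improves the total error, at the rate $1+\widetilde\Theta(k/m)$ up to nearly quadratic $m$ when $N\ge k^2$. We leave open the rate beyond that range, and whether explicit sample sets and fast decoders can attain our upper bounds.

## References

- Blumer, Ehrenfeucht, Haussler, Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- Candès, Tao. Near-optimal signal recovery from random projections. IEEE Trans. Inf. Theory, 2006.
- Chen, Price. Active regression via linear-sample sparsification. COLT, 2019.
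- Dai, Temlyakov. Random points are good for universal discretization. arXiv:2301.12536, 2023.
- Ganguly. Lower bounds on frequency estimation of data streams. CSR, 2008.
- Gur, Tamuz. Testing Booleanity and the uncertainty principle. Chicago J. Theor. Comput. Sci., 2013.
- Hassanieh, Indyk, Katabi, Price. Nearly optimal sparse Fourier transform. STOC, 2012.
- Haviv, Regev. The list-decoding size of Fourier-sparse Boolean functions. arXiv:1504.01649, 2015.
- Iwen. Combinatorial sublinear-time Fourier algorithms. Found. Comput. Math., 2010.
- Jahn, T. Ullrich, Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. J. Complexity, 2023.
- Katchalski, Liu. A problem of geometry in $\mathbb R^n$. Proc. AMS, 1979.
- Krieg, M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
- Li, Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. ICALP, 2020.
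- Li, Song, Xie. Deterministic sparse Fourier transform for continuous signals with frequency gap. ICML, 2025.
- Limonova, Malykhin, Temlyakov. One-sided discretization inequalities and sampling recovery. arXiv:2402.00848, 2024.
- Pollack, Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
- Price, Song. A robust sparse Fourier transform in the continuous setting. FOCS, 2015.
- Price, Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.
- Rauhut. Stability results for random sampling of sparse trigonometric polynomials. IEEE Trans. Inf. Theory, 2008.
- Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.
- Rudelson, Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. CPAM, 2008.
- Singer. A theorem in finite projective geometry and some applications to number theory. Trans. AMS, 1938.
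- Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

# Appendix

**Roadmap.** Section A proves the lower bounds. Section B studies random sample sets and proves Theorem 1.7. Section C proves Theorem 1.5 and Corollary 1.8. By scaling, we take $\nu=1$.

## A. Lower Bounds

Sections A.1 and A.2 set up tools shared by both constructions. Sections A.3 and A.4 prove Theorem 1.4, and Section A.5 proves Theorem 1.6. Throughout, $k$ is sufficiently large.

### A.1. Windows and Parameters

Fix two cutoffs on $\mathbb R^3$ from Fact 2.1:

- $W$ equals $1$ on $[-\frac18,\frac18]^3$ and is supported in $[-\frac14,\frac14]^3$;
- $W_0$ equals $1$ on $[-\frac14,\frac14]^3$ and is supported in $[-\frac13,\frac13]^3$.

Define the *windows* $b$ and $c_l$, for $l\in\mathbb Z$, by
$$b(y):=1-\exp(\pi\mathbf iW_0(y)),\qquad \exp(\mathbf iW(y)\cos2\pi\alpha)-1=\sum_lc_l(y)\mathbf e(l\alpha).$$
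Then $|1-b|=1$ everywhere, and $b=2$ on $[-\frac14,\frac14]^3$. Every $c_l$ vanishes wherever $W$ does.

**Lemma A.1** (Truncation). *There is a positive integer $R=\Theta(\log^{5/4}k)$ such that, for all $y\in[-\frac12,\frac12]^3$:*

1. $\sum_{|l|>R}|c_l(y)|\le k^{-10}$.
2. *For every window $\phi$ and every $\gamma\in\mathbb R^3$,*
$$\Big|\phi(y)\mathbf e(\gamma\cdot y)-\sum_{n\in\mathbb Z^3:\ \|n-\gamma\|_\infty\le R}\widehat\phi(n-\gamma)\mathbf e(n\cdot y)\Big|\le k^{-10}.$$

*Proof.* The function defining the $c_l$ satisfies the derivative bounds of Fact 2.1 jointly in $(y,\alpha)$. Hence $|c_l(y)|=O(\exp(-c|l|^{4/5}))$, which gives Part 1.

Integrating over $\alpha$ shows that all $c_l$ satisfy the same derivative bounds in $y$. So $|\widehat\phi(\zeta)|=O(\exp(-c|\zeta|^{4/5}))$ uniformly over all windows. The untruncated sum in Part 2 is the Fourier series of $\phi(y)\mathbf e(\gamma\cdot y)$ on the unit cube. Its tail is $O(\exp(-c'R^{4/5}))$, uniformly in $\gamma$. ∎

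By the prime number theorem for progressions, we can fix a prime $p\equiv1\pmod4$ with
$$\frac{k}{400R^4}\le p\le\frac{k}{200R^4}.$$
Then $p=\Theta(K)$, $R<p$, and $2pR<k/2$. We write $[x]:=\lfloor x+\frac12\rfloor$.

### A.2. From the Torus to the Time Axis

Call a trigonometric polynomial on $\mathbb T^d$ *admissible* if it has at most $k$ terms and degree below $k/2$ in each variable. Let $\iota(t):=(t,kt,\dots,k^{d-1}t)$.

**Lemma A.2.** *Let $N\ge k^d$ and $\omega\in\mathbb T^d$. The linear map $\Phi\mapsto\Phi(\iota(t)-\omega)$ sends admissible polynomials to signals and preserves the $L^2$ norm on their span.*

*Proof.* The map $n\mapsto\sum_in_ik^{i-1}$ is injective on $\{n\in\mathbb Z^d:\|n\|_\infty<k/2\}$. Its values lie in $[-k^d,k^d]$. Now apply Parseval's identity. ∎

### A.3. A Flat Polynomial with One Spike

**Lemma A.3.** *For every integer $1\le Q\le p$, there are an admissible $\Phi$ on $\mathbb T^2$ and a box $\Omega$ with sides $1/p$ and $1/Q$ such that:*

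- *$1-4k^{-9}\le|\Phi|\le1$ outside $\Omega$;*
- *$\|\Phi\|_2>1+1/(2000Q)$.*

*Proof.* Represent $\theta\in\mathbb T^2$ in $[-\frac12,\frac12)^2$, and put
$$u_1:=[p\theta_1],\qquad u_2:=[Q\theta_2],\qquad y:=(p\theta_1-u_1,\ Q\theta_2-u_2,\ \theta_2).$$
Since $|u_1|,|u_2|<p$, each vanishes modulo $p$ only when it is zero. Let $\Omega:=\{\theta:u=0\}$.

For $0<|l|\le R$, define
$$G_l(u):=\frac{\chi(l)}{\sqrt p}\sum_{s\in\mathbb F_p}\mathbf e\big(l(2u_1s-u_2s^2)/p\big).$$
Completing the square and using Fact 2.2 gives
$$G_l(u)=\begin{cases}\chi(u_2)\,\mathbf e(lu_1^2u_2^{-1}/p),&u_2\ne0,\\ 0,&u_2=0,\ u_1\ne0,\\ \chi(l)\sqrt p,&u=0,\end{cases}\tag{2}$$
where the inverse is taken modulo $p$. With $\chi(0)=0$, set
$$H:=1-b(y)\mathbf 1[\chi(u_2)=-1],\qquad X:=H+\chi(u_2)c_0(y)+\sum_{0<|l|\le R}c_l(y)G_l(u).$$

**Part 1: Flatness.** Suppose $u_2\ne0$, and let $\alpha=u_1^2u_2^{-1}/p$. By (2),
$$X=H+\chi(u_2)\sum_{|l|\le R}c_l(y)\mathbf e(l\alpha).$$
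We have $|H|=1$, and $H=\chi(u_2)$ wherever $W(y)\ne0$. By Lemma A.1, $X$ is within $k^{-10}$ of $H\exp(\mathbf iW(y)\cos2\pi\alpha)$, which has modulus $1$.

If $u_2=0$ and $u_1\ne0$, then $X=1$.

**Part 2: The spike.** Suppose $|\theta_1|\le1/(8p)$ and $|\theta_2|\le1/(8Q)$. This is a subset of $\Omega$ of measure $1/(16pQ)$ on which $W(y)=1$.

Expand $\exp(\mathbf i\cos2\pi\alpha)-1$ as a power series. The linear term contributes $\mathbf i/2$ to each of $c_1$ and $c_{-1}$. The Fourier coefficients of the other terms have total modulus at most $\sum_{j\ge2}1/j!<3/4$. Since $\chi(\pm1)=1$,
$$|X|\ge\sqrt p\,\Big|\sum_{0<|l|\le R}\chi(l)c_l(y)\Big|-1\ge\frac{\sqrt p}4-1.$$

**Part 3: Sparsity.** Expand $\chi(u_2)$ and $\mathbf 1[\chi(u_2)=-1]$ in additive characters of $\mathbb F_p$. Then $X-1$ is a combination of at most $(2R+2)p$ functions of the form
$$\phi(y)\,\mathbf e\Big(\frac{j_1u_1+j_2u_2}p\Big)=\mathbf e(j_1\theta_1)\,\phi(y)\mathbf e(\gamma\cdot y),\qquad\gamma=\frac{(-j_1,\,-j_2,\,j_2Q)}p.$$
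Here $\phi$ is a window, $j_1,j_2$ are integers, and the coefficients have modulus at most $1$.

Apply Part 2 of Lemma A.1 to each function. A retained index $n$ gives a character of $\mathbb T^2$ with frequency
$$(j_1+pn_1,\ Qn_2+n_3)=\big(p(n_1-\gamma_1),\ Q(n_2-\gamma_2)+(n_3-\gamma_3)\big).$$
Both entries have modulus at most $2pR$. The total number of terms is at most $1+(2R+2)p(2R+1)^3\le k$. We obtain an admissible $\widetilde X$ with $|\widetilde X-X|\le k^{-9}$ everywhere.

**Part 4: Normalization.** Let $\Phi:=\widetilde X/(1+2k^{-9})$. Part 1 gives the bounds outside $\Omega$. On the set from Part 2 we have $|\Phi|\ge\sqrt p/5$. Therefore
$$\|\Phi\|_2^2\ge(1-8k^{-9})\Big(1-\frac1{pQ}\Big)+\frac1{400Q}\ge1+\frac1{500Q},$$
where the second step uses $Q\le k$ and that $p$ is large. Taking square roots finishes the proof. ∎

### A.4. Proof of Theorem 1.4

Apply Lemma A.3 with $Q=\min\{p,\lfloor1/(2000\epsilon)\rfloor\}$, where $Q=p$ if $\epsilon=0$. Choose $\omega\in\mathbb T^2$ and $\sigma\in\{\pm1\}$ uniformly and independently. Define
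$$x^*(t):=\sigma\Phi(\iota(t)-\omega),\qquad g:=-\Pi_1(x^*).$$
By Lemma A.2, this is a valid input with $\|v\|_2>1+\epsilon$. Its frequencies do not depend on $\omega$ or $\sigma$. The observation vanishes at $t$ unless $\iota(t)-\omega\in\Omega$.

Fix the coins of an algorithm that takes at most $m$ samples. On the zero observation, it queries certain times and returns a vector $z$. With probability at least $1-m/(pQ)$ over $\omega$, the actual observation vanishes at all those times, for both signs. The algorithm then makes the same queries and returns $z$.

Since $\|z-v\|_2+\|z+v\|_2\ge2\|v\|_2$, it fails for at least one sign. Averaging over the coins gives
$$\frac13\ge\frac12\Big(1-\frac m{pQ}\Big).$$
Hence $m\ge pQ/3$, as claimed. ∎

**Remark A.4.** Here $|g|\ge1-4k^{-9}$ on all but a $2/p$ fraction of $[0,T]$. The hard noise therefore satisfies the $(C,\xi)$ inequality with $C=1+o(1)$ and $\xi=0$.

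### A.5. Proof of Theorem 1.6

For $\theta\in\mathbb T^3$, put $y:=p\theta-[p\theta]$ and $u:=[p\theta]\bmod p\in\mathbb F_p^3$, coordinatewise. Let $\ell$ be the line $u_1=u_2=0$. Let $\Omega$ be the union of the two cells $u=(0,0,0)$ and $u=(0,0,1)$. Define the continuous function $Y:=b(y)\mathbf 1_\ell(u)$.

Draw a random function $X$ of one of two types, each with probability $1/2$.

- **Type I.** Choose a uniform pair of distinct planes $V,V'$ containing $\ell$. Put $a:=\mathbf 1_V+\mathbf 1_{V'}$ and $X:=b(y)a(u)-1$.
- **Type II.** With probability $1/(p+1)$, put $a:=0$. Otherwise choose uniform $j_1,j_2\in\mathbb F_p$ and put $a(u):=\mathbf 1[u_3-j_1u_1-j_2u_2\in\{0,1\}]$. In both cases, $X:=1-b(y)a(u)$.

**Part 1: Outside $\Omega$.** For Type I, $X-Y=b\cdot(a-\mathbf 1_\ell)-1$. For Type II, $X-Y=1-b\cdot(a+\mathbf 1_\ell)$. In both cases the expression in parentheses is $0$ or $1$, so $|X-Y|=1$.

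For both types, that expression equals $1$ on $\ell$ and has mean $2/(p+1)$ off $\ell$. Indeed, a point off $\ell$ lies in exactly one of the $p+1$ planes through $\ell$. For such a point, $u_3-j_1u_1-j_2u_2$ is also uniform in $\mathbb F_p$. Thus $\mathbb EX=Y$ and $\operatorname{Var}X=1$.

**Part 2: Inside $\Omega$.** The conditional means of the two types are $2b-1$ and $1-\frac p{p+1}b$. Put $\kappa:=1+\frac p{2(p+1)}\ge\frac43$. Then
$$\operatorname{Var}X\ge|\kappa b-1|^2=|\kappa(b-1)+(\kappa-1)|^2\ge1,$$
where the first step keeps only the variance between the types, and the last uses $|b-1|=1$.

On at least one eighth of each cell we have $b=2$, and there $\operatorname{Var}X\ge2$. Together with Part 1, this gives
$$\mathbb E\|X-\mathbb EX\|_2^2\ge1+\frac1{4p^3}.$$

**Part 3: Sparsity.** The indicator of an affine plane is a sum of $p$ characters with coefficients of modulus $1/p$. Also,
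$$b(y)\mathbf e(j\cdot u/p)=\mathbf e(j\cdot\theta)\,b(y)\mathbf e(-j\cdot y/p).$$
By Lemma A.1, $X$ is uniformly within $\delta:=2k^{-10}$ of a polynomial $\widetilde X$ with at most $1+2p(2R+1)^3\le k$ terms. Its degree is at most $pR$ in each variable.

Thus $\Phi:=\widetilde X/(1+\delta)$ is admissible. With $Y':=Y/(1+\delta)$, we have $|\Phi-Y'|\le1$ outside $\Omega$. By the triangle inequality,
$$\big(\mathbb E\|\Phi-\mathbb E\Phi\|_2^2\big)^{1/2}\ge\frac{(1+p^{-3}/4)^{1/2}-\delta}{1+\delta}>1.\tag{3}$$

**Part 4: The adversary.** Suppose the sample set $S$ has fewer than $p^3/2$ points. Since $\operatorname{meas}\Omega=2/p^3$, some $\omega$ satisfies $\iota(t)-\omega\notin\Omega$ for all $t\in S$.

Evaluate $\Phi$ and $\Pi_1(Y'-\Phi)$ at $\iota(t)-\omega$ to obtain the signal and the noise. The samples equal $Y'(\iota(t)-\omega)$ for every outcome of $\Phi$, so the output $z$ is always the same. By Lemma A.2 and (3),
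$$\mathbb E\|v-z\|_2^2\ge\mathbb E\|v-\mathbb Ev\|_2^2>1.$$
Some outcome therefore has error greater than $1$. ∎

## B. Optimal Coefficient Recovery

Section B.1 bounds covering numbers. Section B.2 shows that a random set meets every large level set. Section B.3 proves Theorem 1.7.

### B.1. Covering Numbers

The next estimate is known (Dai & Temlyakov, 2023, Theorems 2.4 and 2.5). We include a short proof by Maurey's sampling method.

**Lemma B.1.** *Let $q\in\{1,2\}$ and $h>0$. The set $\mathcal B_q:=\{P\in\mathcal P_s:\|P\|_q\le1\}$ contains a uniform-norm $h$-net of size $\exp(O(sh^{-q}\log^2N))$.*

*Proof.* First consider all polynomials of degree at most $2N$ with $\|\widehat P\|_1\le A$. We claim that $\exp(O((A/h)^2\log^2N))$ balls of radius $h/2$ cover them.

One ball suffices if $h\ge2A$. Otherwise, write $P$ as the mean of a random function from the set consisting of $0$ and the $16N+4$ functions $2A\,\mathbf i^j\mathbf e(ft)$. By Hoeffding's inequality, some average of $O((A/h)^2\log N)$ such functions is within $h/4$ of $P$ at $13N$ equally spaced points. By Bernstein's derivative inequality, it is within $h/2$ everywhere. Counting these averages proves the claim.

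For $q=2$, take $A=\sqrt s$ and select a point of $\mathcal B_2$ from each ball that meets it.

For $q=1$, we have $\|P\|_\infty\le s$, so $\{0\}$ is a net when $h\ge s$. Suppose we have a $2h$-net, and let $P_0$ be a net point within $2h$ of $P$. Then
$$\|\widehat P-\widehat P_0\|_1^2\le2s\|P-P_0\|_2^2\le2s\|P-P_0\|_1\|P-P_0\|_\infty\le8sh.$$
By the claim, refining to an $h$-net multiplies the size by $\exp(O(sh^{-1}\log^2N))$. The exponents form a geometric series over $h,2h,4h,\dots$. ∎

### B.2. Hitting Level Sets

**Lemma B.2.** *Suppose that:*

- *$S$ consists of $m$ independent uniform points of $[0,1)$;*
- *$s\ge2$ and $\mu:=C_0s\log^2N/m$.*

*With probability at least $0.9$, the following holds for all $q\in\{1,2\}$, $\psi\in\{\operatorname{Re},|\cdot|\}$, $P\in\mathcal B_q$, and $h\in2^{\mathbb Z}$ with $h^q\le s$:*
$$\psi(P)\le h/2\text{ on }S\quad\Longrightarrow\quad\operatorname{meas}\{\psi(P)>h\}\le\mu h^{-q}.$$

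*Proof.* Take $P_0$ from an $h/4$-net with $\|P-P_0\|_\infty\le h/4$. Then
$$\{\psi(P)>h\}\subseteq\{\psi(P_0)>3h/4\}\subseteq\{\psi(P)>h/2\}.$$
It suffices that $S$ meets every middle set of measure above $\mu h^{-q}$. Each is missed with probability at most $\exp(-C_0sh^{-q}\log^2N)$.

By Lemma B.1, the failure probability for fixed $q,\psi,h$ is at most $\exp(-\frac12C_0sh^{-q}\log^2N)$. The numbers $sh^{-q}$ are at least $1$ and grow geometrically as $h$ decreases. So the total is at most $0.1$. ∎

**Lemma B.3** (Sign changes). *For $s\ge2$, there is a set $S\subset[0,1)$ of size $O(s\log s\log^2N)$ on which every nonzero, real, mean-zero $P\in\mathcal P_s$ takes a positive value.*

*Proof.* Take $S$ from Lemma B.2 with $\mu<1/(8(\log_2s+3))$. Suppose $P\le0$ on $S$, and normalize so that $\|P\|_1=1$. Then $P\le s$, and
$$\frac12=\int P_+\le\frac14+\sum_{h\in2^{\mathbb Z},\ 1/4\le h\le s}2h\operatorname{meas}\{P>h\}\le\frac14+2\mu(\log_2s+3)<\frac12,$$
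where the first step uses that $P$ has mean zero and the third uses Lemma B.2. This is a contradiction. ∎

### B.3. Proof of Theorem 1.7

Take $S$ from Lemma B.3 with $s=6k$.

**Part 1: Quadrature.** Let $\Lambda$ be a set of at most $3k$ nonzero integers in $[-2N,2N]$. We claim that there are weights $\lambda_t\ge0$ with
$$\sum_{t\in S}\lambda_t=1,\qquad\sum_{t\in S}\lambda_t\mathbf e(ft)=0\quad(f\in\Lambda).$$
Otherwise $0$ lies outside the convex hull of the vectors $(\mathbf e(ft))_{f\in\Lambda}$, $t\in S$. Separation then gives a polynomial $\operatorname{Re}\sum_{f\in\Lambda}a_f\mathbf e(ft)$ that is negative throughout $S$. This contradicts Lemma B.3.

**Part 2: Decoding.** Let $\mathcal X$ be the set of signals $P$ with $|P-x|\le1$ on $S$. It depends only on the samples and contains $x^*$.

Fix a frequency $f$ and $P_1,P_2,P_3\in\mathcal X$. Apply Part 1 to the nonzero differences $f'-f$, where $f'$ ranges over the three supports. Then
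$$\widehat P_i(f)=\sum_{t\in S}\lambda_tP_i(t)\mathbf e(-ft)\qquad(i=1,2,3).$$
All three numbers are within $1$ of $\sum_t\lambda_tx(t)\mathbf e(-ft)$.

By Fact 2.3, the unit discs centered at $\widehat P(f)$, for $P\in\mathcal X$, have a common point. Output the common point $z_f$ of least modulus. Then $|z_f-v_f|\le1$ for every $f$. ∎

## C. Recovery with Factor $1+\epsilon$

Sections C.1 and C.2 prove the variance inequality, for random variables with finitely many values. Section C.3 selects the sample set, and Section C.4 completes the proofs.

### C.1. Random Intervals

**Lemma C.1.** *Suppose that:*

- *$I=[Y-r,Y+r]$ is a random interval with $r\ge0$, $\mathbb EY=0$ and $|Y|\le M$;*
- *two independent copies of $I$ are disjoint with probability $\beta$.*

*Then $\mathbb E(Y^2-r^2)\le52M^2\beta$.*

*Proof.* Put
$$d:=|Y|-r,\qquad w:=\mathbb EY_+=\mathbb EY_-,\qquad\rho:=(\mathbb Ed^2)^{1/2},\qquad L:=8w+2\rho.$$
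The case $w=0$ is immediate, so assume $w>0$.

The variable $|Y|+r=2|Y|-d$ has mean at most $L/2$. So $I\subseteq[-L,L]$ with probability at least $1/2$. An interval with $d>L$ misses $[-L,L]$, and hence $\Pr[d>L]\le2\beta$. With $d_0:=\min\{d,L\}$, this gives
$$\mathbb E(|Y|d)\le\mathbb E(|Y|d_0)+2M^2\beta.$$

Let primes denote an independent copy. If $Y>0>Y'$, then $I$ has left endpoint $d$ and $I'$ has right endpoint $-d'$. They are therefore disjoint whenever $d_0+d_0'>0$. It follows that
$$w\,\mathbb E(|Y|d_0)=\mathbb E\big[Y_+Y'_-(d_0+d_0')\big]\le2L\min\{w^2,M^2\beta\}.$$
Dividing by $w$,
$$\mathbb E(|Y|d_0)\le(16w+4\rho)\min\{w,M^2\beta/w\}\le16M^2\beta+4\rho M\sqrt\beta.$$
Finally,
$$\mathbb E(Y^2-r^2)=2\,\mathbb E(|Y|d)-\rho^2\le36M^2\beta+8\rho M\sqrt\beta-\rho^2\le52M^2\beta,$$
where the last step maximizes over $\rho$. ∎

### C.2. The Variance Inequality

**Lemma C.2.** *Suppose that:*

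- *$X$ is a complex random variable with $|X|\le8$;*
- *four independent copies of $X$ fail to fit with probability $\beta$.*

*Then $\operatorname{Var}X\le1+O(\beta)$.*

*Proof.* Assume $\operatorname{Var}X>1$. After a translation and a rotation, we have $\mathbb EX=0$ and $|X|\le16$, and $U:=\operatorname{Re}X$ satisfies $\mathbb EU^2\ge1/2$. Thus $w:=\mathbb EU_+=\mathbb EU_-\ge1/64$.

We use the two-point decomposition familiar from Skorokhod embedding. Give a pair $(X,X')$ the density
$$\frac{U-U'}w\,\mathbf 1[U\ge0>U']$$
with respect to the law of two independent copies. This density has integral $1$ and is at most $2^{11}$. Denote the resulting expectation by $\mathbb E^*$.

For a function $\varphi$, define the convex combination
$$\langle\varphi\rangle:=\frac{-U'\varphi(X)+U\varphi(X')}{U-U'}.$$
Multiplying by the density shows that $\mathbb E^*\langle\varphi\rangle=\mathbb E\varphi(X)$. Also $\langle\operatorname{Re}\rangle=0$. Put
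$$Y:=\langle\operatorname{Im}\rangle,\qquad H:=\langle|\cdot|^2\rangle,\qquad D:=1+Y^2-H,\qquad r:=\sqrt{D_+}.$$
Then $\mathbb E^*Y=0$ and $|Y|\le16$.

If $X$ and $X'$ lie in the unit disc centered at $c$, then
$$1\ge H-2Y\operatorname{Im}c+|c|^2,\qquad\text{so}\qquad(\operatorname{Im}c-Y)^2\le D.$$
Now take two independent pairs. If their four points fit, both pairs have $D\ge0$ and their intervals $[Y-r,Y+r]$ intersect. By the density bound, the four points fail to fit with probability at most $2^{22}\beta$. This bounds both the probability of $D<0$ and the probability that the intervals are disjoint. Therefore
$$\operatorname{Var}X-1=\mathbb E^*(H-1)=\mathbb E^*(Y^2-r^2)+\mathbb E^*D_-\le O(\beta),$$
where the last step uses Lemma C.1 and $D_-\le256$. ∎

### C.3. The Sample Set

**Lemma C.3.** *For $0<\epsilon\le1$, there is a set $S\subset[0,1)$ of size $O(\epsilon^{-1}k\log(k/\epsilon)\log^2N)$ with two properties:*

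1. *If $P\in\mathcal P_{2k}$ and $|P|\le2$ on $S$, then $\int_{\{|P|>8\}}|P|^2\le\epsilon$.*
2. *If the values of four signals fit at every $t\in S$, then they fit at every $t\in[0,1)$ outside a set of measure at most $\epsilon$.*

*Proof.* We show that a random set of this size has each property with probability at least $0.9$.

**Proof of Part 1.** Use Lemma B.2 with $s=2k$ and $q=2$. First suppose $0<\rho:=\|P\|_2\le9$. Apply the lemma to $P/\rho$ at every dyadic $h\in[4/\rho,\sqrt{2k}]$. There are $O(\log k)$ such values. Since $\|P\|_\infty\le\sqrt{2k}\,\rho$, the sets $\{h\rho<|P|\le2h\rho\}$ cover $\{|P|>8\}$. Hence
$$\int_{\{|P|>8\}}|P|^2\le\sum_h(2h\rho)^2\mu h^{-2}=O(\mu\log k)\le\epsilon.$$
If $\rho>9$, this estimate applies to $9P/\rho$ and gives $81\le64+\epsilon$. So that case cannot occur.

**Proof of Part 2.** By Fact 2.5, it suffices to show that the sets of times at which four signals fail to fit have VC dimension $O(k\log N)$.

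There are at most $(2N+1)^{4k}$ choices of four supports of size $k$. Once these are fixed, the values at each time are linear in $8k$ real parameters. By quantifier elimination, whether four points fit is determined by the signs of a fixed list of polynomials in their coordinates.

By Fact 2.4, the number of patterns on $n\ge8k$ times is at most $(2N+1)^{4k}(O(n/k))^{8k}$. This is below $2^n$ for $n=\lceil C_0k\log N\rceil$. ∎

### C.4. Putting It Together

*Proof of Theorem 1.5.* Take $S$ from Lemma C.3. Let $\mathcal X$ be the set of signals $P$ with $|P-x|\le1$ on $S$. Fix $P_0\in\mathcal X$, and let $P$ have any finitely supported distribution on $\mathcal X$. Put
$$Z_t:=P(t)-P_0(t),\qquad X_t:=\Pi_8(Z_t).$$

Let $\beta(t)$ be the probability that four independent copies of $P(t)$ fail to fit. Any four members of $\mathcal X$ fit on $S$. So Part 2 of Lemma C.3 gives $\int_0^1\beta(t)\,\mathrm dt\le\epsilon$.

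Since $\Pi_8$ is $1$-Lipschitz, it maps points that fit to points that fit. Thus
$$\begin{aligned}\operatorname{Var}P(t)&\le\mathbb E|Z_t-\mathbb EX_t|^2\\&\le\operatorname{Var}X_t+4\,\mathbb E\big[|Z_t|^2\mathbf 1[|Z_t|>8]\big]\\&\le1+O(\beta(t))+4\,\mathbb E\big[|Z_t|^2\mathbf 1[|Z_t|>8]\big],\end{aligned}$$
where the first step holds because the mean minimizes squared error, the second uses $|\mathbb EX_t|\le8$, and the third is Lemma C.2.

We have $|P-P_0|\le2$ on $S$. Integrating over $t$ and applying Part 1 of Lemma C.3 gives
$$\mathbb E\|P-\mathbb EP\|_2^2\le1+O(\epsilon).\tag{4}$$

The center of the smallest Euclidean ball containing a finite set is a convex combination of the points of the set on its boundary. Its squared radius is therefore the variance of a distribution on that set. By (4), every finite subset of $\mathcal X$ lies in a ball of radius $1+O(\epsilon)$. By compactness of balls in $\mathbb C^{2N+1}$, so does $\mathcal X$.

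Output the center of the smallest ball containing the coefficient vectors of $\mathcal X$. Since $x^*\in\mathcal X$, the error is at most $1+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.8.* Take $Q$ as in Section A.4. If $|S|<pQ$, some shift $\omega$ keeps $\iota(S)-\omega$ outside $\Omega$. The resulting signal has modulus at most $1$ on $S$ and norm above $1+\epsilon$. This proves the lower bound.

For $\epsilon\ge1/k$, use the sample set of Theorem 1.5. If $|x^*|\le1$ on $S$, then $x^*$ and $-x^*$ are both consistent with zero samples. They lie in one ball of radius $1+\epsilon$, so $\|x^*\|_2\le1+\epsilon$. Scaling gives (1).

For $\epsilon<1/k$, use Lemma B.3 with $s=k^2$. The polynomial $|x^*|^2-\|x^*\|_2^2$ is real, has mean zero, and belongs to $\mathcal P_{k^2}$. It is therefore nonnegative at some point of $S$, which gives (1) with $\epsilon=0$. ∎
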